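# Optimal TRNG Correctors for Constant Bias: Meeting the Hamming Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrector for a True Random Number Generator (TRNG) maps $n$ raw bits to $k$ output bits. It has order $t$ if, for independent raw bits with a common unknown bias $\delta$, every output has probability $2^{-k}+O(\delta^t)$. The order of a linear corrector is the minimum distance of its code. We determine the trade-off for arbitrary correctors. For all $1\le t\le n$, the largest output length equals the Hamming bound up to $O(\log n)$ bits, and a deterministic polynomial-time corrector attains this.

At every rate $0<R<1$, the optimal order is therefore $(\tau+o(1))n$ with $\tau=2h^{-1}(1-R)$. This is twice the Gilbert–Varshamov distance and more than any linear corrector can reach. The optimal security in total variation is $\tau\log_2(2/\delta)+2R-1+o(1)$ bits per input bit, as $n\to\infty$ and then $\delta\to0$. The bound on the order extends to biases that change between prescribed blocks of $b$ bits, at a rate loss $O(\log(b+1)/b)$. It also extends to Markov sources of fixed memory, at a loss of $O(t+\log n)$ bits.

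## I. Introduction

The procedures of von Neumann [1] and Elias [2] turn coins of constant unknown bias into perfect bits, but their output length is random. A device that must deliver bits at a fixed rate has to accept some residual bias. Dichtl [3] proposed to minimize it by cancelling as many powers of the input bias as possible.

For a linear corrector $Y=GX$, the first surviving power is the minimum distance of the code generated by $G$ [4]. Skórski, Soto and Günlü [5] bounded the security of such correctors through weight enumerators. They evaluated about 20,000 codes to estimate how much rate a given security level costs.

This leaves open how much of the cost is unavoidable and how much comes from linearity. For linear maps, finding the optimal order is the unsolved rate–distance problem for binary linear codes. We show that for arbitrary maps and constant bias it has an explicit answer, and that this answer is strictly better at every rate.

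### A. Main Contributions

Write $V(n,\ell)=\sum_{j\le\ell}\binom nj$, and let $k^*(n,t)$ be the largest output length of a corrector of order $t$ for independent bits of constant bias.

- *Optimal order.* For all $1\le t\le n$ and $\ell=\lfloor (t-1)/2\rfloor$,
$$n-\log_2 V(n,\ell)-5\log_2(n+1)-3\;\le\; k^*(n,t)\;\le\; n-\log_2 V(n,\ell).\tag{1}$$
The lower bound is attained in deterministic polynomial time (Theorem 6).

- *Optimal security at small bias.* In the same model, at each fixed rate, we determine the best total variation exponent up to an additive term that vanishes as $\delta\to0$ (Theorem 8). For sufficiently small $\delta$, every linear corrector is exponentially worse (Corollary 10).

- *Drift and correlation.* The Hamming bound is met up to a rate loss $O(\log(b+1)/b)$ when the bias is constant only on prescribed blocks of length $b$ (Theorem 6). It is met up to $O(t+\log n)$ bits for Markov sources of fixed memory (Theorem 9).

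Some constancy is necessary. If every bit has its own bias, the Hamming bound is unattainable at low rates (Section IV-G).

## II. Related Work

Dichtl [3] found a nonlinear corrector from 16 to 8 bits of order 6 by distributing the words of each Hamming weight among the outputs. The best linear corrector of that size has order 5. Lacharme [4], [6] analysed nonlinear correctors and gave constructions from resilient functions and codes. Suzuki and Iwata [7] studied the optimal order for general lengths, proved bounds on it, and computed it for many cases with $n\le16$. To our knowledge, its asymptotic value was not known at any fixed rate in $(0,1)$. The sharp min-entropy bound of Grujić and Verbauwhede [8] and the bounds of [5] concern linear maps.

The upper bound in (1) follows from Rao's argument for orthogonal arrays [9], and our contribution is the matching construction. Peled, Yadin and Yehudayoff [10] studied the largest atom of a distribution with limited independence. That problem is the real relaxation of ours for a single output value. A corrector must also solve the moment equations in nonnegative integers, for all $2^k$ outputs at once.

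Exact partitions with prescribed moments appear in the work of Kuperberg, Lovett and Peled [11] and of Lovett, Rao and Vardy [12]. Their methods are probabilistic and do not aim at sharp exponents. Our construction borrows ranking within type classes from Elias [2] and Cover [13], and its rounding step is a form of Babai's nearest-plane procedure [14].

## III. Preliminaries

Logarithms are binary. We write $h$ for the binary entropy and $h^{-1}$ for its inverse on $[0,1/2]$. The bias of a bit $Z$ is $\mathbf E[(-1)^Z]$. Put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $K_j=\sum_{|S|=j}\chi_S$. We often use $\binom{2M}{M}\ge4^M/(M+1)$.

All our sources have the form
$$P_\rho(x)=2^{-n}\prod_{i=1}^n\bigl(1+\rho_{\sigma(i,x)}(-1)^{x_i}\bigr)$$
with unknown biases $\rho_\sigma$. We consider three models.

- In the *constant model* there is a single parameter $\rho$.
- In the *block model* $n=Lb$, and $\sigma$ is the index of the length-$b$ block containing $i$. The case $L=1$ is the constant model.
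- In the *Markov model* of memory $m$, $\sigma$ is the word formed by the preceding $\min(m,i-1)$ bits.

A *corrector* is any map $F:\{0,1\}^n\to\{0,1\}^k$ with $k\ge0$, and $Y=F(X)$. It has *order* $t$, meaning at least $t$, if none of the polynomials $P_\rho\{Y=y\}-2^{-k}$ contains a monomial of total degree below $t$. Its *security* at bias $\delta$ is $-\log\max\|\mathbf P_Y-\mathbf P_{U_k}\|_1$. Here $U_k$ is uniform and the maximum is over all $|\rho_\sigma|\le\delta$.

**Proposition 1.** *In each model, a corrector of order $t\ge1$ has security at least $t\log(1/\delta)-n$.*

*Proof.* Setting $\rho=0$ shows that each fibre $F^{-1}(y)$ has $2^{n-k}$ elements. Hence $2^kP_\rho\{Y=y\}$ is an average of products of $n$ factors $1\pm\rho_\sigma$. Its homogeneous part of degree $j$ is at most $\binom nj\delta^j$ in absolute value. Thus $|2^kP_\rho\{Y=y\}-1|\le2^n\delta^t$ for every $y$. ∎

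We need the spectrum of the Johnson scheme [15]. Consider the graph on the $M$-subsets of a $2M$-set in which two subsets are adjacent when they share $M-j$ elements. It is regular of degree $\binom Mj^2$. Its eigenvalues $E_j(i)$, for $0\le i\le M$, have multiplicities $\mu_i=\binom{2M}{i}-\binom{2M}{i-1}$ and satisfy
$$\sum_jE_j(i)z^j=(1-z)^i\sum_p\binom{M-i}{p}^2z^p.\tag{2}$$
Taking the traces of the adjacency matrix and of its square gives, for $j\ge1$,
$$\sum_i\mu_iE_j(i)=0,\qquad \sum_i\mu_iE_j(i)^2=\binom{2M}{M}\binom Mj^2.\tag{3}$$

## IV. Main Results

### A. A Hamming Bound for Arbitrary Correctors

The obstruction to high order comes from a single input, the all-zero word, which must be assigned to some output.

**Proposition 2.** *In each model, a corrector of order $t$, where $1\le t\le n$, satisfies $2^{n-k}\ge V(n,\ell)$ with $\ell=\lfloor(t-1)/2\rfloor$.*

*Proof.* Each model contains the constant one, so we work in that model. Let $B$ be the fibre containing $0$. Since
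$$2^nP_\rho(B)=\sum_j\rho^j\sum_{x\in B}K_j(x),\tag{4}$$
we have $|B|=2^{n-k}$ and $\sum_{x\in B}K_j(x)=0$ for $1\le j<t$.

The function $Q=(K_0+\dots+K_\ell)^2$ is symmetric of degree at most $2\ell<t$. It is therefore a combination of $K_0,\dots,K_{2\ell}$, and its constant term is $V(n,\ell)$. Hence
$$2^{n-k}V(n,\ell)=\sum_{x\in B}Q(x)\ge Q(0)=V(n,\ell)^2.\qquad∎$$

### B. Building Correctors by Halving

We produce one output bit at a time, by splitting a set of inputs into two halves with exactly equal low moments.

Let $\mathrm{tp}:\{0,1\}^n\to\mathbb Z^L$ be a map whose coordinates are real polynomials of degree at most $a$ in the bits. Its values are called *types*. Let $\mathcal T$ be the set of types, with a linear order $\prec$, and let $N_u$ count the words of type $u$. Let $\mathcal P_t\subseteq\mathbb R^{\mathcal T}$ consist of the restrictions of polynomials of total degree below $t$.

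A *pivot system of order $t$* consists of an initial segment $\mathcal C\subseteq\mathcal T$ and the following data.

- **(P1)** For each $u\in\mathcal C$, an integer-valued $\lambda_u\in\mathcal P_t$ that equals $1$ at $u$ and $0$ on the rest of $\mathcal C$.
- **(P2)** For each $w\notin\mathcal C$, a *pivot* $v^w\in\mathbb R^{\mathcal T}$ orthogonal to $\mathcal P_t$, with $v^w_w=1$ and $v^w_u=0$ for $u\succ w$.

Call a vector $A\in\mathbb Z_{\ge0}^{\mathcal T}$ *$(i,t)$-balanced* if
$$A-2^{-i}N\perp\mathcal P_t\qquad\text{and}\qquad A_u\ge\Bigl(1-\frac{i}{4n}\Bigr)2^{-i}N_u-1\quad\text{for all }u.$$
The vector $N$ is $(0,t)$-balanced.

**Lemma 3.** *Fix a pivot system of order $t$. Let $A$ be $(i,t)$-balanced with $i<n-a(t-1)$, and supported on an initial segment $\mathcal W$. Suppose that*
$$\sum_{w\in\mathcal W\setminus\mathcal C,\ w\ne u}|v^w_u|\le\frac{2^{-i}N_u}{4n}\qquad\text{for all }u.\tag{5}$$
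*Then there is $D=\sum_{w\in\mathcal W\setminus\mathcal C}c_wv^w$ with all $|c_w|\le1$ such that both vectors $(A\pm D)/2$ are $(i+1,t)$-balanced.*

*Proof.* Process $\mathcal W\setminus\mathcal C$ in decreasing order. At $w$, choose $c_w\in(-1,1]$ so that entry $w$ of the partial sum is an integer congruent to $A_w$ modulo $2$. By (P2), later steps leave this entry unchanged. Both $A$ and $D$ vanish outside $\mathcal W$. Hence $A_w-D_w$ is an even integer for all $w\notin\mathcal C$.

The same then holds for $u\in\mathcal C$. Indeed,
$$\langle A-D,\lambda_u\rangle=2^{-i}\sum_x\lambda_u(\mathrm{tp}(x)).$$
The summand is an integer-valued function on $\{0,1\}^n$ of degree at most $a(t-1)$. By Möbius inversion it has integer coefficients in the monomial basis, so its sum is divisible by $2^{n-a(t-1)}$. The right side is therefore even. By (P1), the left side is $A_u-D_u$ plus an even integer. Thus both vectors $(A\pm D)/2$ are integral.

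For nonnegativity, put $\xi=2^{-i}N_u/(4n)$, so that $|D_u|\le1+\xi$ by (5). If $\xi<1$, then $|D_u|\le1$, and equality of parities gives $|D_u|\le A_u$. If $\xi\ge1$, then
$$A_u\ge(4n-i)\xi-1\ge3\xi-1\ge|D_u|.$$
In both cases,
$$\frac{A_u-|D_u|}{2}\ge\frac{(4n-i-1)\xi}{2}-1,$$
which is the required lower bound. The orthogonality condition follows from $D\perp\mathcal P_t$. ∎

Suppose that the lemma applies repeatedly, from $N$ down to depth $k$. We obtain a binary tree with leaves $A^y$, $y\in\{0,1\}^k$, which defines a corrector as follows.

1. Compute the type $u$ of the input and its lexicographic rank $r\in\{0,\dots,N_u-1\}$ among the words of that type. Start at the root.
2. Compute the children $A^0,A^1$ of the current node.
3. If $r<A^0_u$, output $0$ and move to $A^0$. Otherwise output $1$, subtract $A^0_u$ from $r$, and move to $A^1$.
4. Repeat steps 2 and 3 until $k$ bits have been output.

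The fibre of $y$ contains exactly $A^y_u$ words of type $u$, and each evaluation performs only $k$ splits.

Suppose also that
$$P_\rho(x)=\exp\bigl(\alpha(\rho)+\beta(\rho)\cdot\mathrm{tp}(x)\bigr),\qquad\beta(0)=0,\tag{6}$$
with $\alpha,\beta$ analytic near $0$. Then $P_\rho$ is a function on $\mathcal T$ whose Taylor coefficients of degree below $t$ lie in $\mathcal P_t$. Consequently,
$$P_\rho\{Y=y\}-2^{-k}=\langle A^y-2^{-k}N,P_\rho\rangle$$
has no terms of degree below $t$, and the corrector has order $t$. It remains to find small pivots.

### C. Cancelling a Single Input

The next lemma cancels the low moments of one point by a signed measure spread over the rest of the cube. Its size is governed by $\binom{2M}{t-1}^{1/2}$, which is roughly the volume of a Hamming ball of radius $t/2$.

**Lemma 4.** *For $1\le t\le M$, there is $\nu_M:\{0,1\}^M\to\mathbb Q$ with $\nu_M(0)=1$ and the following properties.*

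(a) *It is orthogonal to every polynomial of degree below $t$.*

(b) *For $x\ne0$, we have $|\nu_M(x)|\le(M+1)^{3/2}\binom{2M}{t-1}^{1/2}2^{-M}$.*

(c) *For $|\rho|\le\delta\le1$, the sum $\Phi(\rho)=\sum_x\nu_M(x)\prod_j(1+\rho(-1)^{x_j})$ satisfies*
$$|\Phi(\rho)|\le(M+1)^2\sum_{i=t}^M\binom{2M}{i}(\delta/2)^i.$$

*Proof.* For $x$ of weight $j$, define
$$\nu_M(x)=\frac{1}{Z\binom Mj}\sum_{i=t}^M\mu_iE_j(i),\qquad Z=\sum_{i=t}^M\mu_i\ge\mu_M=\frac{1}{M+1}\binom{2M}{M}.$$
Since $E_0(i)=1$, we have $\nu_M(0)=1$. For $j\ge1$, (3) and the Cauchy–Schwarz inequality give
$$\Bigl|\sum_{i\ge t}\mu_iE_j(i)\Bigr|=\Bigl|\sum_{i<t}\mu_iE_j(i)\Bigr|\le\binom{2M}{t-1}^{1/2}\binom{2M}{M}^{1/2}\binom Mj,$$
which proves (b).

Substituting $z=(1-\rho)/(1+\rho)$ into (2) yields
$$\Phi(\rho)=\frac1Z\sum_{i=t}^M\mu_i(2\rho)^i\sum_p\binom{M-i}{p}^2(1+\rho)^{M-i-p}(1-\rho)^p.$$
Bounding one binomial factor by $2^{M-i}$ shows that the inner sum lies in $[0,4^{M-i}]$. Since $Z\ge4^M/(M+1)^2$, this proves (c).

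Finally, $\Phi$ is divisible by $\rho^t$. By symmetry, its coefficient of $\rho^{|S|}$ is $\binom{M}{|S|}\sum_x\nu_M(x)\chi_S(x)$. This proves (a). ∎

### D. Optimal Order - Constant and Blockwise Constant Bias

In the block model, let $\mathrm{tp}(x)$ be the vector of block weights. Then (6) holds, $a=1$, and there are $T=(b+1)^L$ types.

For $0\le j\le b$, let $J_j$ be the interval of $j+1$ integers starting at $\lfloor(b-j)/2\rfloor$. These intervals are nested, and $J_b=\{0,\dots,b\}$. The *level* of a block weight is the least $j$ for which it lies in $J_j$. Exactly one weight has level $j$, and it is an endpoint of $J_j$. The level of a type is the sum of the levels of its coordinates. We order types by level and break ties lexicographically.

**Lemma 5.** *For $1\le t\le n$, there is a pivot system of order $t$ with the following property. Let $t\le M\le n$, and let $\mathcal W$ consist of the types of level at most $M$. Then Lemma 3 applies to every $(i,t)$-balanced vector supported on $\mathcal W$, provided that*
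$$2^{n-i}\ge4nT^2(n+1)^{3/2}\binom{2M}{t-1}^{1/2}.\tag{7}$$

*Proof.* Let $\mathcal C$ consist of the types of level below $t$. For $u\in\mathcal C$ with coordinate levels $j_1,\dots,j_L$, put
$$\pi_u(w)=\prod_{p:\,j_p>0}\binom{w_p-\min J_{j_p-1}}{j_p}.$$
This polynomial is integer-valued and has degree below $t$. It equals $\pm1$ at $u$. It vanishes at every $w\prec u$, because some coordinate of $w$ has a smaller level than the same coordinate of $u$. The matrix $(\pi_u(w))_{u,w\in\mathcal C}$ is thus triangular with an integer inverse, which gives (P1).

Now let $w$ have coordinate levels $j_1,\dots,j_L$ with sum $M'\ge t$. In block $p$, leave $j_p$ bits free and fix the others to a word of weight $\lfloor(b-j_p)/2\rfloor$. In the resulting subcube exactly one point $x^*$ has type $w$, and all other points have types of lower level.

Place the signed measure $\nu_{M'}$ on this subcube, translated so that its origin is $x^*$. Let $v^w_u$ be the total mass of the points of type $u$. Lemma 4(a) gives (P2).

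The fixed bits can be chosen in
$$\prod_p\binom{b-j_p}{\lfloor(b-j_p)/2\rfloor}\ge\frac{2^{n-M'}}{T}$$
ways. These choices give disjoint subcubes with the same type counts. Our subcube therefore has at most $T2^{M'-n}N_u$ points of type $u$. For $u\ne w$ and $M'\le M$, Lemma 4(b) gives
$$|v^w_u|\le T(n+1)^{3/2}\binom{2M}{t-1}^{1/2}2^{-n}N_u.$$
Summing over at most $T$ pivots and using (7) proves (5).

Finally, $\binom{2M}{t-1}\ge\binom{2t-2}{t-1}\ge4^{t-1}/t$. Hence (7) implies $n-i\ge t$, which is the remaining hypothesis of Lemma 3. ∎

**Theorem 6.** *Let $n=Lb$, $T=(b+1)^L$, $1\le t\le n$ and $\ell=\lfloor(t-1)/2\rfloor$. If*
$$0\le k\le n-\log V(n,\ell)-2\log T-3\log(n+1)-2,\tag{8}$$
*then the block model admits a corrector of order $t$ with $k$ output bits. It can be evaluated deterministically in time polynomial in $n$ and $T$. In particular, (1) holds in the constant model, with a polynomial-time corrector.*

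*Proof.* By Vandermonde's identity and log-concavity of the binomial coefficients,
$$\binom{2n}{t-1}\le t\binom n\ell\binom{n}{t-1-\ell}\le2n\binom n\ell^2.$$
Thus (8) implies (7) with $M=n$ for every $i<k$. Section IV-B now gives a corrector of order $t$.

The pivots are explicit rational vectors with a common denominator of polynomial bit length. A split takes at most $T$ rounding steps, so all numbers in it have bit length polynomial in $n$ and $T$. Ranks are computed by enumerative coding [13]. This proves the claim on running time.

For (1), take $T=n+1$ and round the right side of (8) down. If it is negative, the lower bound is trivial. The upper bound is Proposition 2. ∎

### E. Optimal Security - Discrepancy Under $\ell_\infty$ and $\ell_1$ Norms

In this subsection we work in the constant model and sharpen Proposition 1. Put
$$\Sigma_t(\delta)=\sum_{i=t}^n\binom{2n}{i}(\delta/2)^i.$$

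**Proposition 7.** *For $|\rho|\le\delta\le 1$, the corrector of Theorem 6 with $L=1$ satisfies*
$$\|\mathbf P_Y-\mathbf P_{U_k}\|_1\le2^k\|\mathbf P_Y-\mathbf P_{U_k}\|_\infty\le2(n+1)^3\,2^{k-n}\,\Sigma_t(\delta).$$

*Proof.* In the subcube defining a pivot, the free bits of $x^*$ are all equal. The fixed bits contribute to $2^nP_\rho$ a power of $1-\rho^2$ and at most one further factor $1+\rho$. Hence $|\langle v^w,P_\rho\rangle|\le2^{1-n}|\Phi(\pm\rho)|$. By Lemma 4(c), every split of order $t$ satisfies
$$|\langle D,P_\rho\rangle|\le2(n+1)^32^{-n}\Sigma_t(\delta).\tag{9}$$
If $D_0,\dots,D_{k-1}$ are the splits on the path to $y$, then
$$A^y-2^{-k}N=\sum_{i<k}\pm2^{i-k}D_i.\tag{10}$$
The claim follows because $\sum_{i<k}2^{i-k}<1$. ∎

In total variation one can do better, because few outputs receive a word of extreme weight. Let $s^*(n,k,\delta)$ be the largest security of any corrector in the constant model.

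**Theorem 8.** *Fix $0<R<1$ and put $\tau=2h^{-1}(1-R)$. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for each fixed $0<\delta\le\delta_0$ and all sufficiently large $n$,*
$$\left|\frac{s^*(n,\lfloor Rn\rfloor,\delta)}{n}-\Bigl(\tau\log\frac2\delta+2R-1\Bigr)\right|\le\varepsilon.$$
*The lower bound is attained by a polynomial-time corrector.*

*Proof.* Write $k=\lfloor Rn\rfloor$. Throughout, $n$ is sufficiently large.

*Lower bound.* Let $t$ be the largest order permitted by (8). Then $t=\tau n+o(n)$ and $\binom{2n}{t}=2^{2(1-R)n+o(n)}$.

Fix $0<\gamma<\min\{R,(1-\tau)/2\}$. The function $x\mapsto xh(\tau/(2x))$ is strictly increasing, so we can choose $\tau'\in(\tau,1-2\gamma)$ with
$$h(\tau'/2)<1-R+\gamma,\qquad(1-2\gamma)\,h\Bigl(\frac{\tau'}{2-4\gamma}\Bigr)<1-R.\tag{11}$$
Put $t'=\lceil\tau'n\rceil$, $M=\lceil(1-2\gamma)n\rceil$ and $i_0=k-\lceil\gamma n\rceil$. Build the tree as follows.

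- At depths less than $i_0$, split at order $t'$. Condition (7), with $n$ in place of $M$, follows from the first inequality in (11).
- If a node at depth $i_0$ is supported on levels at most $M$, use order $t'$ throughout its subtree. Condition (7) follows from the second inequality in (11).
- In the remaining subtrees, use order $t$. This is possible because an $(i,t')$-balanced vector is $(i,t)$-balanced.

A word of level above $M$ is within distance $\gamma n$ of the all-zero or the all-one word. There are at most $2^{h(\gamma)n+1}$ such words, so at most $2^{(h(\gamma)+\gamma)n+2}$ splits have order $t$.

A split at depth $i$ appears in (10) for $2^{k-i}$ leaves. Hence (9) gives
$$\|\mathbf P_Y-\mathbf P_{U_k}\|_1\le\sum_{\text{splits}}|\langle D,P_\rho\rangle|\le2(n+1)^32^{-n}\Bigl(2^{(h(\gamma)+\gamma)n+2}\,\Sigma_t(\delta)+2^k\,\Sigma_{t'}(\delta)\Bigr).$$
If $\delta\le\tau/4$, consecutive terms of $\Sigma_t(\delta)$ have ratio at most $1/2$, so $\Sigma_t(\delta)\le2\binom{2n}{t}(\delta/2)^t$. If also $\delta^{\tau'-\tau}\le1/16$, then
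$$2^k\Sigma_{t'}(\delta)\le8^n(\delta/2)^{t'}\le(\delta/2)^t.$$
The security is therefore at least
$$n\bigl(\tau\log(2/\delta)+2R-1-h(\gamma)-\gamma-o(1)\bigr).$$
It remains to take $\gamma$ small. The running time is bounded as in Theorem 6.

*Upper bound.* We use an elementary estimate. If $\phi=\sum_j\phi_jz^j$ has degree at most $q$, where $q\ge1$, and $I\subseteq[-1,1]$ is an interval, then
$$\sum_j|\phi_j|\le(4e/|I|)^q\max_I|\phi|.\tag{12}$$
To see this, interpolate at $q+1$ equally spaced points of $I$. The absolute values of the coefficients of the $j$th Lagrange polynomial sum to at most $(2q/|I|)^q/(j!\,(q-j)!)$. Summing over $j$ and using $q^q/q!\le e^q$ gives (12).

Now take any corrector, with security $s$. Put $r=n-k$, let $B$ be the fibre containing $0$, and write
$$f(\rho)=2^nP_\rho(B)-2^r=\sum_jf_j\rho^j.$$
By (4), the $f_j$ are integers and $\sum_j|f_j|\le4^n$. Moreover, $|f|\le\eta:=2^{n-s}$ on $[-\delta,\delta]$.

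Let $\ell$ now be the least integer with $\binom n\ell\ge2^{r+1}$, so that $2\ell=\tau n+o(n)$. We have
$$K_\ell^2=\sum_{i\le\ell}q_iK_{2i},\qquad q_i=\binom{2i}{i}\binom{n-2i}{\ell-i}.$$
Sum this identity over $B$ and use $0\in B$. This gives $\binom n\ell^2\le2^r\binom n\ell+\sum_iq_if_{2i}$, and therefore
$$\sum_{i\le\ell}q_i|f_{2i}|\ge2^{2r+1}.\tag{13}$$

Fix $0<\gamma<\tau/2$ so small that
$$\kappa:=h(\gamma)+3\gamma\log(4e/\gamma)-\log(1-\gamma)\le\min\{1,\varepsilon/2\}.$$
Put $g=\lceil\gamma n\rceil$ and assume $\delta^\gamma\le1/32$. We claim that
$$\eta\ge2^{2r-\kappa n}(\delta/2)^{2\ell}.\tag{14}$$
This is immediate if $\eta>4^n\delta^{2\ell}$, so assume otherwise.

Applying (12) to $f(\delta z)$ on $[-1,1]$ gives $|f_j|\le22^n\delta^{2\ell-j}$. Since $f_j$ is an integer, it vanishes for $j\le2\ell-g$. The terms with $j>2\ell+g$ contribute at most $4^n\delta^{2\ell+g}\le8^{-n}\delta^{2\ell}$ to $f$ on $[-\delta,\delta]$. Hence the polynomial
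$$\phi(z)=\sum_{|j-2\ell|\le g}f_j\,\delta^{j-2\ell}z^{j-2\ell+g},$$
which has degree at most $2g$, is bounded on $[1-\gamma,1]$ by $(1-\gamma)^{-n}(\eta\delta^{-2\ell}+8^{-n})$. A second application of (12) gives
$$\sum_{j\le2\ell}|f_j|\le(4e/\gamma)^{2g}(1-\gamma)^{-n}\bigl(\eta\delta^{-2\ell}+8^{-n}\bigr).$$

Every nonzero term of (13) has $\ell-i\le\gamma n$, and thus $q_i\le2^{2\ell+h(\gamma)n}$. It follows that
$$2^{2r+1}\le2^{2\ell+\kappa n}\bigl(\eta\delta^{-2\ell}+8^{-n}\bigr).$$
Since $2^{2\ell+\kappa n}8^{-n}\le1$, this proves (14). Taking logarithms gives
$$s\le n\bigl(\tau\log(2/\delta)+2R-1+\kappa+o(1)\bigr).\qquad∎$$

### F. Correlated Bits - Markov Sources

For $t=o(n)$ with $t\to\infty$, the loss $n-k$ in (1) is asymptotic to $\frac t2\log\frac nt$. Dependence of fixed memory leaves this leading term unchanged.

**Theorem 9.** *For each fixed $m\ge1$ there is a constant $C_m$ with the following property. For all $1\le t\le n$, the Markov model of memory $m$ admits a polynomial-time corrector of order $t$ with*
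$$k\ge n-\log V\bigl(n,\lfloor(t-1)/2\rfloor\bigr)-C_m(t+\log n).$$

*Proof.* Implied constants depend only on $m$. We may assume $t\le cn$ for a small constant $c>0$, since otherwise $k=0$ suffices.

Fix the first $m$ and the last $m$ bits. We apply Section IV-B to the remaining $n-2m$ bits, with the same $k$ for all $4^m$ choices. The error $P_\rho\{Y=y\}-2^{-k}$ is the sum of the resulting $4^m$ terms $\langle A^y-2^{-k}N,P_\rho\rangle$, so it suffices to treat one choice.

*Types.* A word is a walk of $n-m$ steps, with prescribed endpoints, in the de Bruijn graph on $\{0,1\}^m$. Its edge counts $\mathbf n=(n_{\sigma0},n_{\sigma1})_\sigma$ sum to $n-m$ and satisfy the flow equations for these endpoints. The integer solutions of these equations form a translate of a lattice that depends only on $m$. Let $\mathbf b_1,\dots,\mathbf b_L$ be a basis of this lattice.

The constant vector with entries $(n-m)2^{-m-1}$ solves the equations up to $O(1)$, so it lies within $O(1)$ of an integer solution $\mathbf n^0$. Define the type by
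$$\mathbf n(x)=\mathbf n^0+\sum_p\mathrm{tp}(x)_p\,\mathbf b_p.$$
Then (6) holds and $a=m+1$. All types have coordinates $O(n)$, so $|\mathcal T|=n^{O(1)}$.

*Counting.* We claim that
$$N_w\ge2^{n-O(t+\log n)}\qquad\text{for all }w\in\mathbb Z^L\text{ with }\|w\|_\infty\le2\sqrt{nt}.\tag{15}$$
The corresponding edge counts are $n2^{-m-1}+O(\sqrt{nt})$, and so are at least $n2^{-m-2}$ when $c$ is small.

Fix a spanning tree directed towards the final vertex. At each vertex $\sigma$, list its exits as a word with $n_{\sigma0}$ zeros and $n_{\sigma1}$ ones. At each vertex other than the final one, require the last exit to follow the tree. The walk that obeys these lists uses every edge [16], and different lists give different walks. Hence
$$N_w\ge\prod_\sigma\frac1n\binom{n_{\sigma0}+n_{\sigma1}}{n_{\sigma0}}.$$
The inequality $h(x)\ge4x(1-x)$ gives
$$\log\binom{p+q}{p}\ge p+q-\frac{(p-q)^2}{p+q}-\log(p+q+1),$$
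and (15) follows.

*Pivots.* Let $\mathcal C=\{u\in\mathbb Z^L_{\ge0}:\sum_pu_p\le t-1\}$ and $g=\lceil\sqrt{n/t}\,\rceil$. Estimate (15) applies to every point of $\mathcal C\cup g\mathcal C$.

For any vector $z\in\mathbb R^L$, put $z_0=t-1-\sum_{p\ge1}z_p$. The polynomials
$$\lambda_u(z)=\prod_{p=0}^L\binom{z_p}{u_p},\qquad u\in\mathcal C,$$
are integer-valued on $\mathbb Z^L$. They form the Lagrange basis on $\mathcal C$ for polynomials of degree below $t$, which gives (P1).

Order the types by listing $\mathcal C$, then $g\mathcal C\setminus\mathcal C$, then the rest. With $\mathbf 1_w$ denoting a unit vector, set
$$v^w=\begin{cases}\mathbf 1_w-\sum_{u\in\mathcal C}\lambda_u(w)\,\mathbf 1_u,&w\in g\mathcal C\setminus\mathcal C,\\[2pt] \mathbf 1_w-\sum_{u\in\mathcal C}\lambda_u(w/g)\,\mathbf 1_{gu},&w\notin\mathcal C\cup g\mathcal C.\end{cases}$$
Lagrange interpolation gives (P2). In both cases the argument $z$ of $\lambda_u$ has coordinates $O(\sqrt{nt})$. Since $\prod_pu_p!\ge(t-1)!/(L+1)^{t-1}$, we obtain
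$$|\lambda_u(z)|\le\frac{O(\sqrt{nt})^{t-1}}{(t-1)!}\le2^{O(t)}(n/t)^{t/2}.$$

Apart from its entry at $w$, each pivot $v^w$ is supported on $\mathcal C\cup g\mathcal C$. By (15), the hypotheses of Lemma 3 therefore hold at all depths below
$$n-\frac t2\log\frac nt-O(t+\log n).$$
The bound on $k$ follows from $\log V(n,\lfloor(t-1)/2\rfloor)\ge\frac t2\log\frac nt-\log n$.

The pivots have common denominator $g^{t-1}(t-1)!$. Type counts and ranks are computed by dynamic programming over the edge counts and the last $m$ bits. The running time is thus polynomial. ∎

### G. Optimality Discussion

We now compare these results with the limits of linear correctors.

**Corollary 10.** *Fix $0<R<1$ and $k=\lfloor Rn\rfloor$, and let $n\to\infty$.*

(a) *In the constant model, the optimal order is $(\tau+o(1))n$. Every linear corrector has order at most $(\tau-\tau^2/2+o(1))n$.*

(b) *For each sufficiently small fixed $\delta$, the optimal security exceeds that of every linear corrector by $\Omega(n)$ bits. This holds in the constant model, and in the block model for every sufficiently large fixed $b$.*

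*Proof.* The optimal order follows from (1). A linear corrector of deficient rank has security at most $0$ and no positive order. One of full rank and minimum distance $d$ has an output parity of bias $\rho^d$. Its order is thus at most $d$, and its security is at most $d\log(1/\delta)$.

The Elias–Bassalygo bound [17, Ch. 17] states that $d/n\le2x(1-x)+o(1)$ with $x=h^{-1}(1-R)$. This proves (a).

For large $b$, Theorem 6 gives order at least $(\tau-\tau^2/4)n$ in the block model, and hence also in the constant model. By Proposition 1, the gain in security is at least $\bigl(\frac{\tau^2}{4}\log\frac1\delta-1-o(1)\bigr)n$. This proves (b). ∎

The gap is largest at low rates. For $k=o(n)$, (1) gives order $n-o(n)$, which is almost the order of the single parity of all $n$ bits.

By contrast, when $b=1$ a corrector of order $t$ is a $(t-1)$-resilient function. Friedman's bound [18] then gives $t\le n2^{k-1}/(2^k-1)$, even for nonlinear maps, and this is about $n/2$ for large $k$. Theorem 6 therefore cannot meet the Hamming bound at low rates when every bit has its own bias.

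## V. Numerical Evaluations

The table compares asymptotic relative orders in the constant model, rounded to three decimals. The linear upper bound is the smaller of the Elias–Bassalygo bound and the first linear programming bound [17, Ch. 17]. The latter is $\frac12-\sqrt{x(1-x)}$ with $x=h^{-1}(R)$.

| Rate $R$ | Linear, Gilbert–Varshamov | Linear, upper bound | Optimal order $\tau$ |
|---|---|---|---|
| 0.10 | 0.316 | 0.387 | 0.632 |
| 0.25 | 0.215 | 0.300 | 0.429 |
| 0.50 | 0.110 | 0.187 | 0.220 |
| 0.75 | 0.042 | 0.080 | 0.083 |

The separation already appears at the bias $\delta=0.1$ considered in [5]. At rate $1/4$, the sum $\Sigma_t(\delta)$ is dominated by its first term. Proposition 7 then gives asymptotically $\tau\log20-3/4>1.10$ security bits per input bit. Every linear corrector of that rate gives asymptotically fewer than $1.00$.

## VI. Conclusion

For independent bits of constant unknown bias, the optimal trade-off between output length and order is the Hamming bound, up to $O(\log n)$ bits, and it is attained in polynomial time. The same construction gives the optimal security exponent in the limit of small bias. It extends, with the stated losses, to blockwise constant biases and to Markov sources of fixed memory.

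We have not determined the exact exponent at a fixed bias, or the $O(t)$ term for Markov sources. Our correctors also use multiprecision arithmetic, and their logarithmic overhead is significant at short lengths. Finding small circuits with comparable guarantees remains open.
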